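\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ito}{I\times\Omega}
\newcommand{\id}{\mathrm{id}}
\newcommand{\vth}{\varphi_{\tau h}}
\newcommand{\dth}{d_{\tau h}}
\newcommand{\oth}{\omega_{\tau h}}
\newcommand{\ls}{\overline{l}_\sigma}
\newcommand{\ovl}{\overline{l}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Order barriers for a non-smooth PDE-ODE system]{Order barriers for the Galerkin approximation of a non-smooth optimal control problem governed by a coupled PDE-ODE system}
\author{Claude}
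\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove lower error bounds for a simplified gradient enhanced damage model in dimension $N\in\{2,3\}$, which couples an elliptic PDE for $\varphi$ with a non-smooth ODE for $d$. For linear finite elements, Holtmannsp\"otter and R\"osch obtained the spatial orders $\frac32-\epsilon$ for the states and $\frac34-\epsilon$ for the optimal control. We admit all Galerkin spaces that approximate $H^2$ functions as well as linear elements of size $h$ and have $\mathcal O(h^{-N})$ unknowns for $d$. Time is left continuous or is discretized by dG(0) with $\tau\le c_0h$. We construct one $C^\infty$ load such that, for each such method with small $h$ and a fixed proportion of the translates of this load, the error is at least $ch^{3/2}$ for $d$ and at least $ch^2$ for $\varphi$. The second bound holds in every negative norm and on every subdomain, although $\varphi\in H^s$ for all $s<\frac72$. For suitable Lipschitz continuous desired states, these loads are optimal controls with quadratic growth, and every discrete local minimizer has distance at least $ch$ from them. For Lagrange elements of any degree on uniformly refined meshes and $\tau\le h^2$, the states and the global discrete minimizers of these examples converge with exactly the orders $\frac32$, $2$ and $1$.
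\end{abstract}
\maketitle

\section{Introduction}

This paper is about the accuracy that Galerkin methods can reach for the problem of minimizing
\[
\frac12\|\varphi-\varphi_d\|^2_{L^2(\ito)}+\frac12\|d-d_d\|^2_{L^2(\ito)}+\frac{\alpha_l}{2}\|\partial_tl\|^2_{L^2(\ito)}
\]
over all loads $l\in H^1(I;L^2(\Omega))$ with $l(0)=0$. Here $I=(0,T)$, and the states are determined by
\begin{align}
-\alpha\Delta\varphi+\beta\varphi&=\beta d+l\quad\text{in }\ito, &\varphi&=0\quad\text{on }I\times\partial\Omega,\label{eq:pde}\\
\partial_td&=\tfrac1\delta\max\{\beta(\varphi-d)-r,0\}\quad\text{in }\ito, & d(0)&=0.\label{eq:ode}
\end{align}
The system is a reduced form of the viscous damage model analyzed in \cite{MS}, with a local damage variable $d$ and a non-local one $\varphi$.

Holtmannsp\"otter and R\"osch \cite{HR} discretize it by piecewise constants in time and continuous piecewise linears in space. For every $s<\frac32$ they prove the bound $\mathcal O(\tau+h^s)$ for the states and, under quadratic growth, $\mathcal O(\tau^{1/2}+h^{s/2})$ for the control. Their computations show the spatial order $2$ for $\varphi$ and about $\frac32$ for the control. They name two possible routes to better estimates: an $H^{-1}$ bound for the error in $d$, and second order conditions. Regularity leaves much room for such improvements. For smooth loads, $\varphi$ has almost $\frac72$ derivatives in the interior, and the $L^2$-projection of $d$ converges with order $\frac52$ in $H^{-1}$. One might therefore expect duality arguments and elements of higher degree to raise the orders considerably.

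Our aim is to determine where these improvements end. We consider arbitrary Galerkin spaces with $\mathcal O(h^{-N})$ unknowns for $d$ and at least the approximation power of linear elements of size $h$ (Assumption~\ref{ass:A}). No mesh, inverse inequality or local basis is required. We take $h$ small and $0\le\tau\le c_0h$, where $\tau=0$ means exact integration in time. We construct a $C^\infty$ load that does not depend on the method, and we prove the following for a fixed proportion of its translates.
\begin{itemize}
\item The $L^2$ error in $d$ is at least $ch^{3/2}$. In every negative norm, the errors in $d$ and $\varphi$ are at least $ch^2$. For $\varphi$ this holds on every subdomain (Theorem~\ref{thm:state}).
\item For suitable Lipschitz continuous desired states, the load is the optimal control and has global quadratic growth. Every local minimizer of the discrete problem has $L^2$ distance at least $ch$ from it (Theorem~\ref{thm:control}).
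\end{itemize}
For Lagrange elements on uniformly refined meshes, every translate has these properties. If $\tau\le h^2$, the three orders are then attained for every degree (Corollary~\ref{cor:lagrange}). Thus no method in this class has a better worst-case spatial order than the linear elements of \cite{HR}. We make no claim about generic loads, about spaces adapted to the individual solution, or about the best temporal order.

The mechanism is as follows. The damage has a kink, and its $L^2$-projection oscillates there with amplitude $h$ in a layer of width $h$. A linear equation would average this oscillation out. Our load, however, holds the material exactly at the damage threshold, first on one side of the kink and then on the other. The exact damage does not change during this cycle, but the $\max$-operator converts the undershoots into new discrete damage. This damage has mass of order $h^2$ and pollutes $\varphi$ everywhere. It is produced on a set whose measure is of order $h$, and the optimality condition responds to that measure.

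We turn to earlier work. The linear version of the model is treated in \cite{HRV}, and strong stationarity for the non-smooth version in \cite{Be}. Control error estimates based on quadratic growth are known for variational inequalities \cite{MT,MW}. Clason, Nhu and R\"osch \cite{CNR} derive estimates from second order conditions for a non-smooth quasilinear equation, under a structural assumption. These error estimates are upper bounds. Counterexamples to second order $L^p$ convergence for the obstacle problem are given in \cite{CM}. The closest precedent for a barrier independent of the degree is due to Johnson, Larsson, Thom\'ee and Wahlbin \cite{JLTW}. They show that, for semilinear parabolic equations with rough initial data, at most two orders are gained over the regularity of the data. In our state equation the data are smooth, and the singularity is created by the evolution.

Three ideas that we use come from elsewhere. The convexity argument in Lemma~\ref{lem:reg} follows Savar\'e's treatment of the positive part \cite{Sa}. The averaging in Lemma~\ref{lem:average} is a variant of the trace argument for $n$-widths, see \cite{Pi} and, for functions with kinks, \cite{SX}. Lemma~\ref{lem:gibbs} is a form of the Gibbs phenomenon, which was studied for spline projections in \cite{Ri}.

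Section~2 contains the setting and the exact solutions. Section~3 treats the state equation and Section~4 the control problem. Section~5 applies the results to sequences of spaces and to Lagrange elements.

\section{The coupled PDE-ODE system and a family of exact solutions}

Let $\Omega\subset\R^N$, $N\in\{2,3\}$, be a bounded convex polytope, and let $T,\alpha,\beta,\delta,r,\alpha_l>0$ be arbitrary. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and add the subscript $\ito$ for $L^2(\ito)$. The control space is
\[
U=\{l\in H^1(I;L^2(\Omega)):l(0)=0\},\qquad \|l\|_U=\|\partial_tl\|_{\ito}.
\]
Put $\kappa=\beta/\delta$, $\theta=r/\beta$, $v^\pm=\max\{\pm v,0\}$ and $A=-\alpha\Delta+\beta$. The inverse $G$ of $A$ with Dirichlet conditions is bounded from $L^2(\Omega)$ to $H^2(\Omega)\hookrightarrow C(\overline\Omega)$, see \cite{Gr}. It is self-adjoint with $0\le\beta G\le\id$, and by duality $\|Gf\|\le C\|f\|_{L^1(\Omega)}$. The system \eqref{eq:pde}--\eqref{eq:ode} becomes
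\[
\varphi=G(l+\beta d),\qquad \omega=\varphi-d-\theta,\qquad d(t)=\kappa\int_0^t\omega^+\,dt'.
\]
It has a unique solution $S(l)=(\varphi,d)$ for every $l\in L^2(\ito)$ \cite[Proposition 2.2]{HR}.

We first choose the spatial profiles of our example. Fix a ball $\overline{B_{4R}(x_0)}\subset\Omega$ and set $Y=B_R(x_0)$ and $g(x)=R^2-|x|^2$. Let $\zeta\in C_c^\infty(B_{3R}(0))$ satisfy $0\le\zeta\le1$ and $\zeta=1$ on $B_{2R}(0)$. For radial functions, $Aq=2N\alpha$ is a linear ODE. We solve it near $|x|=R$ with the Cauchy data of $g$, that is, with value $0$ and radial derivative $-2R$. After modifying the solution away from the sphere, we obtain $q\in C^\infty(\R^N)$ with
\[
q>0\ \text{ for }|x|<R,\qquad q<0\ \text{ for }|x|>R,\qquad Aq=2N\alpha\ \text{ near }|x|=R.
\]
The function $\Psi=g^+-q^-$ equals $g$ inside the sphere and $q$ outside, and it is of class $C^1$. Since $Ag-\beta g=2N\alpha$, we have $A\Psi-\beta g^+=2N\alpha$ near the sphere. Hence
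\begin{equation}\label{eq:smooth}
A(\zeta\Psi)-\beta g^+\in C_c^\infty(B_{3R}(0)).
\end{equation}

In time we use load cycles that accumulate at $T/2$. For $k\ge1$ and $i=1,\dots,7$ put
\[
\varepsilon_k=8^{-k}T/4,\qquad J_k^i=\big(T/2+i\varepsilon_k,\ T/2+(i+1)\varepsilon_k\big).
\]
Choose smooth functions $s_0,\dots,s_3\colon\R\to[0,1]$ as follows:
\begin{itemize}
\item $s_0=0$ near $0$ and $s_0=1$ on $[T/4,\infty)$;
\item $s_1\not\equiv0$ is supported in $(1,2)$;
\item $s_2$ is supported in $(4,7)$ and equals $1$ on $[5,6]$;
\item $s_3$ is supported in $(2,7)$ and equals $1$ on $[3,6]$.
\end{itemize}
Write $s_{i,k}(t)=s_i((t-T/2)/\varepsilon_k)$ and set $a(t)=\sum_{k\ge1}2^{-k^2}\int_0^ts_{1,k}$. On the \emph{plateau} $[T/2+2\varepsilon_k,T/2+8\varepsilon_k]$, the function $a$ has a constant value $a_k\in(0,C2^{-k^2}]$. Define
\[
b=\sum_{k\ge1}a_ks_{2,k},\qquad \pi=\sum_{k\ge1}a_ks_{3,k}.
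\]
All three series converge together with all their derivatives, and
\begin{equation}\label{eq:profiles}
a'\ge0,\qquad 0\le b\le a,\qquad \pi\ge0,\qquad a'b=a'\pi=0.
\end{equation}
The function $\pi$ is needed only in Section~4. For $y\in Y$ we set
\[
\varphi_y=\zeta\,\big(\theta s_0+\kappa^{-1}a'g+a\Psi-bq\big),\qquad d_y=a\,g^+,\qquad l_y=A\varphi_y-\beta d_y,
\]
where all spatial profiles are evaluated at $x-y$. Let $\omega_y=\varphi_y-d_y-\theta$.

\begin{lemma}\label{lem:example}
For every $y\in Y$ and $k\ge1$ the following statements hold.
\begin{itemize}
\item[(i)] $l_y(0)=0$, $\partial_tl_y\in C_c^\infty(\ito)$ and $S(l_y)=(\varphi_y,d_y)$.
\item[(ii)] $\omega_y\le0$ on every plateau, and $\omega_y=0$ on $J_k^3\times B_R(y)$ and on $J_k^5\times(B_{2R}(y)\setminus B_R(y))$.
\item[(iii)] $l_y$, $\varphi_y$ and $d_y$ do not depend on $t$ for $t\in J_k^2\cup J_k^7$.
\item[(iv)] $\varphi_y\in C^\infty(\overline I;H^s(\Omega))$ for all $s<\frac72$.
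\end{itemize}
\end{lemma}
\begin{proof}
The regularity of $l_y$ follows from \eqref{eq:smooth}, because the time profiles vanish near $0$ and are constant near $T$. From the definitions,
\[
\omega_y=-\theta(1-s_0\zeta)+\zeta\big(\kappa^{-1}a'g-(a-b)q^--bq^+\big).
\]
If $a'(t)=0$, this is nonpositive by \eqref{eq:profiles}. If $a'(t)>0$, then $b(t)=0$ and $s_0(t)=1$, so $\omega_y=\kappa^{-1}a'g$ inside the sphere and $\omega_y\le0$ outside. In both cases $\kappa\omega_y^+=a'g^+=\partial_td_y$, which proves (i). We have $b=0$ on $J_k^2\cup J_k^3\cup J_k^7$ and $b=a$ on $J_k^5$, which gives (ii) and (iii). Finally, $g^+\in H^s(\R^N)$ for $s<\frac32$, and so \eqref{eq:smooth} implies (iv).
\end{proof}

\section{Lower bounds for the discretization of the state equation}

Constants $c,C>0$ may depend on the data fixed in Section~2 and on the number $\Lambda$ in Assumption~\ref{ass:A}. They do not depend on $y$, $h$, the time grid or the particular spaces.

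\subsection{Semidiscretization in time}

Let $0=t_0<\dots<t_M=T$, $I_m=(t_{m-1},t_m]$, $\tau_m=|I_m|$ and $\tau=\max_m\tau_m$. We always assume $\kappa\tau\le\frac12$. Let $P_\tau$ be the averaging over the intervals $I_m$, and put
\[
\lceil t\rceil=t_m\ \text{ for }t\in I_m,\qquad (K_\tau f)(t)=\int_0^{\lceil t\rceil}f\,dt'.
\]
We also allow $\tau=0$, with $P_0=\id$ and $\lceil t\rceil=t$. Gronwall's lemma will be used in the following form: if $w,f\ge0$ are integrable on $I$, $w=P_\tau w$ and $L\tau\le\frac12$, then
\begin{equation}\label{eq:gronwall}
w\le LK_\tau(w+f)\quad\Longrightarrow\quad w\le Le^{2LT}K_\tau f.
\end{equation}
The dG(0) solution $S_\tau(l)=(\varphi_\tau,d_\tau)$ is defined by
\begin{equation}\label{eq:semi}
\varphi_\tau=G(P_\tau l+\beta d_\tau),\qquad\omega_\tau=\varphi_\tau-d_\tau-\theta,\qquad d_\tau=\kappa K_\tau\omega_\tau^+.
\end{equation}
Each time step is a contraction because $\|\id-\beta G\|\le1$, and $S_0=S$.

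We extend $\varphi_\tau(t)$ to $\R^N$ by a fixed bounded linear extension operator for $H^2$ whose values are supported in a ball $B^*$. The last two equations in \eqref{eq:semi} then define $d_\tau(\cdot,x)$ for every $x\in\R^N$. This extension of $d_\tau$ is also supported in $B^*$.

\begin{lemma}\label{lem:time}
Let $l\in L^2(\ito)$, $\hat l\in U$, $(\varphi_\tau,d_\tau)=S_\tau(l)$ and $(\hat\varphi,\hat d)=S(\hat l)$. Then
\[
\|\varphi_\tau-\hat\varphi\|_{L^2(I;H^2(\Omega))}+\|d_\tau-\hat d\|_{L^\infty(I\times\R^N)}\le C\big(\|l-\hat l\|_{\ito}+\tau\|\hat l\|_U\big).
\]
\end{lemma}
\begin{proof}
Denote the bracket on the right by $e$, so that $\|P_\tau l-\hat l\|_{\ito}\le e$. Let $\hat\omega=\hat\varphi-\hat d-\theta$. Since $\hat\omega^+\le|G\hat l-(\id-\beta G)\hat d|$, Gronwall's lemma gives $\|\hat d(t)\|+\|\hat\varphi(t)\|_{H^2}\le C\|\hat l\|_U$. As $0\le\partial_t\hat d\le\kappa|\hat\varphi|$, the function $v=\hat d(\lceil\cdot\rceil)-\hat d$ satisfies $|v|\le Ce$.

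Put $w=d_\tau-\hat d(\lceil\cdot\rceil)=\kappa K_\tau(\omega_\tau^+-\hat\omega^+)$. In $\Omega$ we have
\[
\omega_\tau-\hat\omega=G(P_\tau l-\hat l)-(\id-\beta G)(w+v).
\]
Thus \eqref{eq:gronwall} yields $\|w(t)\|\le Ce$, and the bound for $\varphi_\tau-\hat\varphi$ follows. At each $x\in\R^N$ we also have $|w|\le\kappa K_\tau(|w|+|v|+|\varphi_\tau-\hat\varphi|)$. A second application of \eqref{eq:gronwall} gives $|w|\le Ce$.
\end{proof}

With $\hat l=0$ the lemma is a stability estimate for $S_\tau$. Next we bound the second differences $D_ew(x)=w(x+e)-2w(x)+w(x-e)$ of the damage.

\begin{lemma}\label{lem:reg}
For $l\in L^2(\ito)$, $t\in I$ and $e\in\R^N$,
\[
\|D_ed_\tau(t)\|_{L^1(\R^N)}\le C|e|^2\|l\|_{\ito},\qquad \|D_ed_\tau(t)\|_{L^2(\R^N)}\le C|e|^{3/2}\|l\|_{\ito}.
\]
\end{lemma}
\begin{proof}
For a scalar function $f=P_\tau f$ on $I$, let $\mathcal D(f)$ be the value at $t$ of the solution of $w=\kappa K_\tau(f-w-\theta)^+$. Then $d_\tau(t,x)=\mathcal D(\varphi_\tau(\cdot,x))$. By \eqref{eq:gronwall}, $\mathcal D$ is Lipschitz continuous in the norm of $L^1(I)$. It is also convex. Indeed, the mean of two solutions is a supersolution of the ODE, or of the implicit Euler scheme, for the mean of the inputs. It dominates the solution because $(f-w-\theta)^+$ is nonincreasing in $w$. Consequently
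\[
D_ed_\tau(t)\ge2\mathcal D\big(\varphi_\tau+\tfrac12D_e\varphi_\tau\big)-2\mathcal D(\varphi_\tau)\ge-C\int_I|D_e\varphi_\tau|\,dt'.
\]
Let $\Gamma$ be a line parallel to $e$, and put $m_\Gamma=\int_I\|\partial_\Gamma^2\varphi_\tau\|_{L^1(\Gamma)}\,dt'$. The integral of $D_ed_\tau(t)$ over $\Gamma$ vanishes, so its $L^1$ norm is twice that of its negative part. For almost every $\Gamma$ this gives
\[
\|D_ed_\tau(t)\|_{L^1(\Gamma)}\le C|e|^2m_\Gamma.
\]
On $\Gamma$ we have $|\partial_\Gamma\varphi_\tau|\le\|\partial_\Gamma^2\varphi_\tau\|_{L^1(\Gamma)}$, so the Lipschitz bound for $\mathcal D$ gives $|D_ed_\tau(t)|\le C|e|m_\Gamma$. Hence $\|D_ed_\tau(t)\|^2_{L^2(\Gamma)}\le C|e|^3m_\Gamma^2$. We integrate over the lines that meet $B^*$ and use $\|\varphi_\tau\|_{L^2(I;H^2)}\le C\|l\|_{\ito}$.
\end{proof}

\subsection{Galerkin discretization in space}

Let $V_h\subset H_0^1(\Omega)$ and $X_h\subset L^2(\Omega)$ be finite-dimensional. Let $P_h$ be the $L^2$-projection onto $X_h$, and let $G_hf\in V_h$ be the Galerkin approximation of $Gf$. The operator $G_h$ is self-adjoint with $0\le\beta G_h\le\id$. The discrete states $S_{\tau h}(l)=(\vth,\dth)$ are the unique solution of
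\begin{equation}\label{eq:scheme}
\vth=G_h(P_\tau l+\beta\dth),\qquad\oth=\vth-\dth-\theta,\qquad\dth=\kappa K_\tau P_h\oth^+.
\end{equation}
For linear elements and $\tau>0$, this is the dG(0)cG(1) scheme of \cite{HR}. The following hypothesis is in force from now on.

\begin{assumption}\label{ass:A}
There are numbers $h\in(0,1]$ and $\Lambda\ge1$ such that $\dim X_h\le\Lambda h^{-N}$ and
\begin{align*}
\|v-P_hv\|&\le\Lambda h^2\|v\|_{H^2(\Omega)}&&\text{for all }v\in H^2(\Omega),\\
\inf_{v_h\in V_h}\|v-v_h\|_{H^1(\Omega)}&\le\Lambda h\|v\|_{H^2(\Omega)}&&\text{for all }v\in H^2(\Omega)\cap H^1_0(\Omega).
\end{align*}
\end{assumption}

The assumption holds for finite elements of any fixed positive degree on quasi-uniform meshes, with $X_h$ continuous or discontinuous. It persists if $V_h$ is enlarged in any way and if $\mathcal O(h^{-N})$ arbitrary functions are added to $X_h$. Together with the Aubin--Nitsche argument it gives, in the operator norm of $L^2(\Omega)$,
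\begin{equation}\label{eq:ops}
\|G_h-G\|+\|P_hG_h-G\|+\|G_hP_h-G\|\le Ch^2.
\end{equation}
For some upper bounds, but for none of the lower bounds, we also need
\begin{equation}\label{eq:B}
\|P_hv\|_{L^1(\Omega)}\le\Lambda\|v\|_{L^1(\Omega)},\qquad\|v-P_hv\|_{L^1(\Omega)}\le\Lambda h^2\|v\|_{W^{2,1}(\Omega)}\qquad(v\in H^2(\Omega)).
\end{equation}

\begin{lemma}\label{lem:jackson}
If $w\in L^2(\R^N)$ is supported in $B^*$, then
\[
\|w-P_hw\|\le C\sup_{|e|\le h}\|D_ew\|_{L^2(\R^N)}.
\]
Under \eqref{eq:B}, the same holds with $L^1$ norms on both sides.
\end{lemma}
\begin{proof}
Let $\rho_h$ be an even mollifier of radius $h$ and $\tilde w=\rho_h*w$. Then
\[
\tilde w-w=\frac12\int\rho_h(e)D_ew\,de,\qquad\nabla^2\tilde w=\frac12\int\nabla^2\rho_h(e)D_ew\,de.
\]
Apply the stability of $P_h$ to $w-\tilde w$. Apply the approximation property and Poincar\'e's inequality to $\tilde w$.
\end{proof}

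For a given load $l$ we introduce
\[
\eta=d_\tau-P_hd_\tau,\qquad\xi=\dth-P_hd_\tau,\qquad\varrho=(G_h-G)P_\tau l+\beta(G_hP_h-G)d_\tau.
\]
Subtracting \eqref{eq:semi} from \eqref{eq:scheme} gives $\xi=\kappa K_\tau P_h(\oth^+-\omega_\tau^+)$ and
\begin{equation}\label{eq:error}
\vth-\varphi_\tau=\varrho+\beta G_h\xi,\qquad\oth-\omega_\tau=\eta+\varrho-(\id-\beta G_h)\xi.
\end{equation}
By \eqref{eq:gronwall} and \eqref{eq:ops},
\begin{equation}\label{eq:xi}
\|\xi(t)\|\le C\int_0^{\lceil t\rceil}\big(\|\eta\|+\|\varrho\|\big)\,dt',\qquad\|\varrho\|_{\ito}\le Ch^2\|l\|_{\ito}.
\end{equation}

\begin{proposition}\label{prop:upper}
For every $l\in L^2(\ito)$,
\[
\|\vth-\varphi_\tau\|_{\ito}+\|\dth-d_\tau\|_{\ito}\le Ch^{3/2}\|l\|_{\ito}.
\]
If \eqref{eq:B} holds and $\tau$ is sufficiently small, independently of $h$, then also
\[
\|\vth-\varphi_\tau\|_{\ito}+\|\dth-d_\tau\|_{L^1(\ito)}\le Ch^2\|l\|_{\ito}.
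\]
\end{proposition}
\begin{proof}
Lemmas~\ref{lem:reg} and~\ref{lem:jackson} give $\|\eta(t)\|\le Ch^{3/2}\|l\|_{\ito}$. The first claim follows from \eqref{eq:error} and \eqref{eq:xi}. Under \eqref{eq:B}, the same lemmas give $\|\eta(t)\|_{L^1}\le Ch^2\|l\|_{\ito}$. Moreover, $\|G_h\xi\|\le C\|\xi\|_{L^1}+Ch^2\|\xi\|$ by \eqref{eq:ops}. The $L^1$ stability of $P_h$ now yields
\[
\|\xi\|_{L^1}\le CK_\tau\big(\|\xi\|_{L^1}+\|\eta\|_{L^1}+\|\varrho\|+h^2\|\xi\|\big).
\]
Hence $\|\xi(t)\|_{L^1}\le Ch^2\|l\|_{\ito}$ by \eqref{eq:gronwall}, and \eqref{eq:error} gives the second claim.
\end{proof}

\subsection{Order barriers for the states}

We denote the projection error of the damage profile and the layer around its kink by
\[
u_y=(\id-P_h)\,g^+(\cdot-y),\qquad\Sigma_y(\ell)=\{x:\,R-\ell<|x-y|<R+\ell\}.
\]
Lemmas~\ref{lem:reg} and~\ref{lem:jackson}, applied to $d_y(t)$ at a time with $a(t)>0$, show that
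\begin{equation}\label{eq:uy}
\|u_y\|\le Ch^{3/2}.
\end{equation}
For $c_*>0$, the positions at which $X_h$ does not resolve the kink form the set
\[
Y_h(c_*)=\Big\{y\in Y:\int_{\Sigma_y(h)}|u_y|\,dx\ge c_*h^2\Big\}.
\]
The first step is to show that this set is never small.

\begin{lemma}\label{lem:average}
There is $c_*>0$, depending on the spaces only through $\Lambda$, such that $|Y_h(c_*)|\ge c_*$ whenever $h\le R/2$.
\end{lemma}
\begin{proof}
Let $\ell=\mu h$, where $\mu\in(0,1]$ is chosen below. Fix $\psi_0\in C_c^\infty(-1,1)$ with $\psi_0(t)=t^2/2$ near $0$, and put
\[
\Theta(x)=\psi_0\big((|x|-R)/\ell\big),\qquad\psi=\ell^4\Delta^2\Theta.
\]
Both functions are radial, supported in $\Sigma_0(\ell)$ and bounded independently of $\ell$. In the sense of distributions, $\Delta g^+=2R\,\mathcal S-2N\,\mathbf 1_{B_R}$, where $\mathcal S$ is the surface measure on $\partial B_R$. On $\partial B_R$ we have $\nabla\Theta=0$ and $\Delta\Theta=\ell^{-2}$. Therefore
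\begin{equation}\label{eq:pairing}
\int g^+\psi\,dx=\ell^4\langle\Delta g^+,\Delta\Theta\rangle=2R\,|\partial B_R|\,\ell^2.
\end{equation}

Write $\langle\nu\rangle=1+|\nu|$ and $s=(N+3)/2$. The Fourier transforms of $\mathbf 1_{B_R}$ and of the surface measures of spheres with radii in $[R/2,2R]$ are bounded by $C\langle\nu\rangle^{-(N-1)/2}$, see \cite[Chapter VIII]{St}. It follows that $|\widehat{g^+}(\nu)|\le C\langle\nu\rangle^{-s}$. Integration over the radius shows that $|\widehat\Theta|$ and $|\widehat\psi|$ are at most $C\ell\langle\nu\rangle^{-(N-1)/2}$. Since $\widehat\psi=\ell^4|\nu|^4\widehat\Theta$ and $N+1\le4$, we obtain
\[
|\widehat\psi(\nu)|\le C\ell\langle\nu\rangle^{-(N-1)/2}\min\{1,\ell\langle\nu\rangle\}^4\le C\ell^{N+2}\langle\nu\rangle^{s}.
\]
Let $(\lambda_i)$ be an orthonormal basis of $X_h$, extended by zero. The two Fourier bounds imply
\[
\|g^+*\lambda_i\|_{H^s(\R^N)}\le C,\qquad\|\psi*\lambda_i\|_{H^{-s}(\R^N)}\le C\ell^{N+2}.
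\]

Fix $m\in C_c^\infty(Y)$ with $m\ge0$ and $\int m=1$. Multiplication by $m$ is bounded on $H^s(\R^N)$, and $g^+$ and $\psi$ are even. Hence
\begin{align*}
\Big|\int m(y)\,\big(P_hg^+(\cdot-y),\psi(\cdot-y)\big)\,dy\Big|&=\Big|\sum_i\int m\,(g^+*\lambda_i)\,(\psi*\lambda_i)\,dy\Big|\\
&\le C\ell^{N+2}\dim X_h\le C\mu^N\ell^2.
\end{align*}
We fix $\mu$ so small that this is at most half of \eqref{eq:pairing}. With $F(y)=\int_{\Sigma_y(h)}|u_y|\,dx$ we get
\[
\int mF\,dy\ge c\int m(y)\,(u_y,\psi(\cdot-y))\,dy\ge ch^2.
\]
On the other hand, $F\le Ch^2$ by \eqref{eq:uy} and $|\Sigma_y(h)|\le Ch$. Thus $c\le c_*+C|Y_h(c_*)|$ for every $c_*>0$, and a small $c_*$ has the required property.
\end{proof}

From here on, $c_*>0$ is any fixed number, for instance the one just found. Constants may also depend on $c_*$. The next lemma shows that a definite part of the projection error is an undershoot.

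\begin{lemma}\label{lem:gibbs}
There are $c_1,h_0>0$ such that, for $h\le h_0$ and $y\in Y_h(c_*)$,
\[
\big|\{x\in B_{2R}(y):u_y(x)\ge c_1h\}\big|\ge c_1h.
\]
\end{lemma}
\begin{proof}
Let $L\ge1$ and $4Lh\le R$. Choose a cutoff function $0\le w\le1$ that equals $1$ on $\Sigma_y(Lh)$, is supported in $\Sigma_y(2Lh)$ and satisfies $\|w\|_{H^2}\le C(Lh)^{-3/2}$. Since $u_y$ is orthogonal to $X_h$,
\[
|(u_y,w)|\le\|u_y\|\,\|w-P_hw\|\le CL^{-3/2}h^2.
\]
Fix $L$ so that the right side is at most $c_*h^2/2$. Then
\[
2(u_y^+,w)=(|u_y|,w)+(u_y,w)\ge c_*h^2/2.
\]
Let $E$ be the set in the statement. We split the integral into the parts inside and outside $E$ and use \eqref{eq:uy} to find
\[
c_*h^2/4\le(u_y^+,w)\le C|E|^{1/2}h^{3/2}+CLc_1h^2.
\]
For all small $c_1$ this gives $|E|\ge ch$ with $c$ independent of $c_1$. It remains to take $c_1\le c$.
\end{proof}

We now show that the undershoot activates the discrete ODE on a plateau. For the control problem we need this also for perturbed loads.

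\begin{proposition}\label{prop:active}
There are $k\in\mathbb N$ and $c_0,c_2,h_0>0$, depending on the spaces only through $\Lambda$ and $c_*$, with the following property. Let $h\le h_0$, $y\in Y_h(c_*)$ and $l\in L^2(\ito)$ with
\[
\tau+\|l-l_y\|_{\ito}\le c_0h.
\]
Then $\tau\le\varepsilon_k/3$, and the solution of \eqref{eq:scheme} satisfies
\[
\big|\{(t,x)\in(J_k^3\cup J_k^5)\times B_{2R}(y):\oth(t,x)\ge c_2h\}\big|\ge c_2h.
\]
\end{proposition}
\begin{proof}
In this proof, $C$ does not depend on $k$, $c_0$ or $h_0$. We require $c_0\le1$ and $h_0\le\varepsilon_k/3$.

By Lemma~\ref{lem:gibbs}, there is a set $E$ with $|E|=c_1h/2$ on which $u_y\ge c_1h$, and which lies either in $B_R(y)$ or in $B_{2R}(y)\setminus B_R(y)$. Put $J=J_k^3$ in the first case and $J=J_k^5$ in the second. Then $\omega_y=0$ on $J\times E$ by Lemma~\ref{lem:example}(ii), and Lemma~\ref{lem:time} gives
\begin{equation}\label{eq:act1}
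\|\omega_\tau\|_{L^2(J\times E)}\le|E|^{1/2}\|\omega_\tau-\omega_y\|_{L^2(I;L^\infty(\Omega))}\le Cc_0h^{3/2}.
\end{equation}

Let $w=d_\tau(t)-d_y(t)$, with both terms extended as in Section~3.1. Lemmas~\ref{lem:time} and~\ref{lem:reg} show that
\[
\|D_ew\|_{L^2}^2\le4\|w\|_{L^\infty}\|D_ew\|_{L^1}\le Cc_0h|e|^2.
\]
By Lemma~\ref{lem:jackson},
\[
\|\eta(t)-a(t)u_y\|\le Cc_0^{1/2}h^{3/2}\qquad\text{for all }t\in I.
\]
The function $a$ is nondecreasing and vanishes up to $T/2$. For $t\in J$ we therefore have $\int_0^{\lceil t\rceil}a\le7\varepsilon_ka_k$, and \eqref{eq:xi} and \eqref{eq:uy} yield
\[
\|\xi(t)\|\le C\big(\varepsilon_ka_k+c_0^{1/2}+h^{1/2}\big)h^{3/2}.
\]
We insert these bounds and \eqref{eq:act1} into the second identity of \eqref{eq:error}. Since $|J|=\varepsilon_k$,
\begin{equation}\label{eq:act2}
\|\oth-a_ku_y\|_{L^2(J\times E)}\le C\big(\varepsilon_k^{3/2}a_k+c_0^{1/2}+h^{1/2}\big)h^{3/2}.
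\end{equation}
We compare the right side with
\[
\tfrac14a_kc_1h\,|J\times E|^{1/2}=c_3\,\varepsilon_k^{1/2}a_kh^{3/2},\qquad c_3=\tfrac14c_1(c_1/2)^{1/2}.
\]
First choose $k$ with $C\varepsilon_k\le c_3/2$. Then choose $c_0$ and $h_0$ so small that the right side of \eqref{eq:act2} is at most this quantity. By Chebyshev's inequality, $|\oth-a_ku_y|\le\frac12a_kc_1h$ on at least three quarters of $J\times E$. On that set, $\oth\ge\frac12a_kc_1h$.
\end{proof}

This leads to the main result for the state equation.

\begin{theorem}\label{thm:state}
Let Assumption~\ref{ass:A} hold. Let $\chi_1,\chi_2\in C^\infty(\overline\Omega)$ be nonnegative, with $\chi_1\not\equiv0$ and $\chi_2>0$ on $\overline{B_{3R}(x_0)}$. There are $c_0,c,h_0>0$, with $c$ and $h_0$ also depending on $\chi_1$ and $\chi_2$, such that the following holds. If $h\le h_0$, $0\le\tau\le c_0h$ and $y\in Y_h(c_*)$, then $(\vth,\dth)=S_{\tau h}(l_y)$ satisfies
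\[
\|d_y-\dth\|_{\ito}\ge ch^{3/2}
\]
and
\[
\int_I|(\varphi_y-\vth,\chi_1)|\,dt\ge ch^2,\qquad\int_I|(d_y-\dth,\chi_2)|\,dt\ge ch^2.
\]
In particular, for every $m\ge0$ and every nonempty open $\Omega'\subset\Omega$, with $c$ and $h_0$ depending on $m$ and $\Omega'$,
\[
\|\varphi_y-\vth\|_{L^2(I;H^{-m}(\Omega'))}\ge ch^2,\qquad\|d_y-\dth\|_{L^2(I;H^{-m}(\Omega))}\ge ch^2.
\]
\end{theorem}
\begin{proof}
Since $\dth(t)\in X_h$, we have $\|d_y(t)-\dth(t)\|\ge a(t)\|u_y\|$. Lemma~\ref{lem:gibbs} gives $\|u_y\|\ge(c_1h)^{3/2}$, which proves the first bound.

Take $k$ and $c_0$ from Proposition~\ref{prop:active}. Let $t'$ lie in the middle third of $J_k^2$, and put $t''=t'+5\varepsilon_k$. As $\tau\le\varepsilon_k/3$, the time steps containing $t'$ and $t''$ lie in the closures of $J_k^2$ and $J_k^7$. By Lemma~\ref{lem:example}(iii), each of $P_\tau l_y$, $\varphi_y$ and $d_y$ has the same value at $t'$ and $t''$. Set
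\[
W=\kappa\int_{\lceil t'\rceil}^{\lceil t''\rceil}\oth^+\,dt\ge0.
\]
The scheme \eqref{eq:scheme} gives
\[
\dth(t'')-\dth(t')=P_hW,\qquad\vth(t'')-\vth(t')=\beta G_hP_hW.
\]
Proposition~\ref{prop:active} shows that $\int_{B_{2R}(y)}W\,dx\ge\kappa c_2^2h^2$. Since $\omega_y\le0$ on the plateau, Lemma~\ref{lem:time} and Proposition~\ref{prop:upper} show that $\|W\|\le C\|\oth-\omega_y\|_{\ito}\le Ch$.

By the strong maximum principle, $G\chi_1>0$ in $\Omega$. Thus $G\chi_1$ and $\chi_2$ have positive lower bounds on $B_{3R}(x_0)\supset B_{2R}(y)$. Using \eqref{eq:ops} and Assumption~\ref{ass:A}, we obtain for small $h$
\begin{align*}
(\vth(t'')-\vth(t'),\chi_1)&\ge\beta(W,G\chi_1)-Ch^3\ge ch^2,\\
(\dth(t'')-\dth(t'),\chi_2)&\ge(W,\chi_2)-Ch^3\ge ch^2.
\end{align*}
The corresponding increments of the exact states vanish. Hence
\[
|((\varphi_y-\vth)(t'),\chi_1)|+|((\varphi_y-\vth)(t''),\chi_1)|\ge ch^2,
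\]
and likewise for $d$ and $\chi_2$. Integration over $t'$ proves the two integral bounds. For the last assertion take $\chi_1\in C_c^\infty(\Omega')$ and $\chi_2\in C_c^\infty(\Omega)$.
\end{proof}

\begin{remark}\label{rem:projection}
The barrier for $\varphi$ is caused by the projection in the ODE. If we replace $P_h$ by the identity in \eqref{eq:scheme}, then $\eta=0$ and $\varrho$ is the Ritz projection error of $\varphi_\tau$. Now \eqref{eq:error} and the first inequality in \eqref{eq:xi} give $\|\vth-\varphi_\tau\|_{\ito}\le C\|\varrho\|_{\ito}$. With cubic elements for $V_h$ and $\tau=0$, the error for the load $l_y$ is then $\mathcal O(h^s)$ for every $s<\frac72$.
\end{remark}

\section{Lower bounds for the associated optimal control problem}

We consider the reduced problem
\[
(P)\qquad\min_{l\in U}\ j(l)=\tfrac12\|\varphi-\varphi_d\|^2_{\ito}+\tfrac12\|d-d_d\|^2_{\ito}+\tfrac{\alpha_l}2\|l\|_U^2,
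\]
where $(\varphi,d)=S(l)$, and its discretization
\[
(P_\sigma)\qquad\min_{l\in L_\sigma}\ j_{\tau h}(l)=\tfrac12\|\vth-\varphi_d\|^2_{\ito}+\tfrac12\|\dth-d_d\|^2_{\ito}+\tfrac{\alpha_l}2\|l\|_{L_\sigma}^2,
\]
where $(\vth,\dth)=S_{\tau h}(l)$. Both choices of $L_\sigma$ from \cite{HR} are covered. In the \emph{variational discretization}, $L_\sigma=U$. In the \emph{full discretization}, $\tau>0$, and $L_\sigma$ consists of the functions with a constant value $l_m\in V_h$ on each $I_m$. Its norm is given by
\[
\|l\|_{L_\sigma}^2=\sum_{m=1}^M\tau_m^{-1}\|l_m-l_{m-1}\|^2,\qquad l_0=0.
\]
We write $P_h^V$ for the $L^2$-projection onto $V_h$.

\subsection{The continuous problem}

We prescribe the adjoint states and read off the desired states. For $y\in Y$ put
\[
z=\alpha_l\partial_t^2l_y,\qquad p(t,x)=\pi(t)\zeta(x-y).
\]
Both functions belong to $C_c^\infty(\ito)$. The desired states are the Lipschitz continuous functions
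\begin{equation}\label{eq:targets}
\varphi_d=\varphi_y-Az,\qquad d_d=d_y+\beta z+\partial_tp.
\end{equation}

\begin{lemma}\label{lem:growth}
For the data \eqref{eq:targets}, $l_y$ is the unique global minimizer of $(P)$, and
\[
j(l)\ge j(l_y)+\tfrac{\alpha_l}2\|l-l_y\|_U^2\qquad\text{for all }l\in U.
\]
\end{lemma}
\begin{proof}
Let $v=l-l_y$, $u=\varphi-\varphi_y$ and $w=d-d_y$, so that $Au=v+\beta w$. Expanding the squares gives
\begin{align*}
j(l)-j(l_y)-\tfrac{\alpha_l}2\|v\|_U^2&\ge(u,Az)_{\ito}-(w,\beta z+\partial_tp)_{\ito}-(v,z)_{\ito}\\
&=(\partial_tw,p)_{\ito}.
\end{align*}
By \eqref{eq:profiles} we have $p\,\partial_td_y=0$ and $p\ge0$. Hence the last term equals $(\partial_td,p)_{\ito}\ge0$.
\end{proof}

In particular, the quadratic growth assumption of \cite{HR} holds on all of $U$.

\subsection{The order barrier for the optimal control}

The next lemma bounds the size of the discrete active set on the plateaus by the control error.

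\begin{lemma}\label{lem:stationary}
Let $\ls$ be a local minimizer of $(P_\sigma)$ for the data \eqref{eq:targets}, and let $\oth$ belong to the load $\ls$. If $\mathcal E:=\|\ls-l_y\|_{\ito}+\tau+h^{3/2}\le1$, then
\[
\int_{\{\oth>0\}}p^2\,dx\,dt\le C\mathcal E.
\]
\end{lemma}
\begin{proof}
Unless indicated otherwise, norms and inner products in this proof are those of $L^2(\ito)$.

\emph{Step 1: a direction.} There is $v\in L_\sigma$ with $\|v\|_{L_\sigma}\le C$ and
\begin{equation}\label{eq:direction}
(l,v)_{L_\sigma}=-(l,\partial_t^2Ap)\quad\text{for all }l\in L_\sigma,\qquad\|G_hP_\tau v-p\|\le C(\tau+h^2).
\end{equation}
In the variational case take $v=Ap$. In the fully discrete case take
\[
v_m=\pi_mP_h^VA\zeta(\cdot-y),\qquad\pi_m=\sum_{i\le m}\tau_i\pi'(t_{i-1}).
\]
The identity then follows by summation by parts, since $l_0=0$ and $\pi'(T)=0$. The estimate follows from $|\pi_m-\pi|\le C\tau$ on $I_m$, from $G_hP_h^V=G_h$ and from \eqref{eq:ops}.

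For $\epsilon>0$, let $\oth^\epsilon$ belong to the load $\ls-\epsilon v$. Denote by $\dot\varphi$, $\dot d$, $\dot\omega$ and $f$ the difference quotients, between the parameters $\epsilon$ and $0$, of $\vth$, $\dth$, $\oth$ and $\oth^+$. With $B=\id-\beta G_h$ they satisfy
\begin{equation}\label{eq:quotients}
\dot\varphi=-G_hP_\tau v+\beta G_h\dot d,\qquad\dot\omega=-G_hP_\tau v-B\dot d,\qquad\dot d=\kappa K_\tau P_hf.
\end{equation}
The positive part is nondecreasing with Lipschitz constant $1$, so
\begin{equation}\label{eq:coco}
f^2\le f\dot\omega\quad\text{pointwise}.
\end{equation}
In particular $|f|\le|\dot\omega|$, and \eqref{eq:gronwall} shows that all four quotients have norm at most $C$.

\emph{Step 2: optimality.} For small $\epsilon$, local optimality and \eqref{eq:direction} give
\[
0\le(\vth-\varphi_d,\dot\varphi)+(\dth-d_d,\dot d)+\alpha_l(\ls,\partial_t^2Ap)+C\epsilon.
\]
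By Lemma~\ref{lem:time} and Proposition~\ref{prop:upper}, we may replace $(\vth,\dth,\ls)$ by $(\varphi_y,d_y,l_y)$ at the cost of an error $C\mathcal E$. At the same cost we replace $\dot\varphi$ by $-p+\beta G\dot d$. With \eqref{eq:targets} this yields
\begin{align*}
0&\le(Az,-p+\beta G\dot d)-(\beta z+\partial_tp,\dot d)+(z,Ap)+C(\mathcal E+\epsilon)\\
&=-(\partial_tp,\dot d)+C(\mathcal E+\epsilon).
\end{align*}
We have $\|(K_\tau-K_0)P_hf\|\le\tau\|f\|$ and $\|p-P_hp\|\le Ch^2$. An integration by parts in time therefore gives
\begin{equation}\label{eq:opt}
-(p,f)\le C(\mathcal E+\epsilon).
\end{equation}

\emph{Step 3: monotonicity.} The operator $B$ is self-adjoint and nonnegative on $L^2(\Omega)$. For $\tau>0$ it follows that
\[
\kappa(P_hf,B\dot d)=\sum_{m=1}^M\big(\dot d_m-\dot d_{m-1},B\dot d_m\big)_{L^2(\Omega)}\ge\tfrac12\big(\dot d(T),B\dot d(T)\big)_{L^2(\Omega)}\ge0,
\]
where $\dot d_0=0$. For $\tau=0$ the same lower bound holds by the chain rule. Since $\dot d$ takes values in $X_h$, \eqref{eq:ops} gives
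\[
|(f-P_hf,B\dot d)|=\beta|(f,(\id-P_h)G_h\dot d)|\le Ch^2.
\]
Combining these facts with \eqref{eq:direction}--\eqref{eq:opt}, we find
\[
\|f\|^2\le(f,\dot\omega)\le-(f,p)-(f,B\dot d)+C\mathcal E\le C(\mathcal E+\epsilon).
\]
Moreover, \eqref{eq:quotients} gives $\|\dot\omega+p\|\le C(\|f\|+\mathcal E)$. On the set $Z_\epsilon=\{\oth>0,\ \oth^\epsilon>0\}$ we have $f=\dot\omega$. Hence
\[
\int_{Z_\epsilon}p^2\,dx\,dt\le2\|f\|^2+2\|\dot\omega+p\|^2\le C(\mathcal E+\epsilon).
\]
Along a sequence $\epsilon\to0$, we have $\oth^\epsilon\to\oth$ almost everywhere. Fatou's lemma completes the proof.
\end{proof}

\begin{theorem}\label{thm:control}
Let Assumption~\ref{ass:A} hold. There are $c,h_0>0$ with the following property. Let $h\le h_0$, $0\le\tau\le ch$ and $y\in Y_h(c_*)$, and let the desired states be given by \eqref{eq:targets}. Then, for either choice of $L_\sigma$, every local minimizer $\ls$ of $(P_\sigma)$ satisfies
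\[
\|\ls-l_y\|_{\ito}\ge ch.
\]
\end{theorem}
\begin{proof}
Take $k$, $c_0$ and $c_2$ from Proposition~\ref{prop:active}, and let $c\le c_0/2$. Suppose that $\|\ls-l_y\|_{\ito}<ch$. For small $h$, both that proposition and Lemma~\ref{lem:stationary} apply to $\ls$. Since $p=a_k$ on $(J_k^3\cup J_k^5)\times B_{2R}(y)$, they give
\[
a_k^2c_2h\le\int_{\{\oth>0\}}p^2\,dx\,dt\le C\big(2c+h^{1/2}\big)h,
\]
where $C$ does not depend on $c$. This is impossible if $c$ and $h_0$ are small.
\end{proof}

A matching upper bound follows by inserting Proposition~\ref{prop:upper} into the quadratic growth argument of \cite[Section 4.2]{HR}.

\begin{proposition}\label{prop:controlupper}
Let Assumption~\ref{ass:A} and \eqref{eq:B} hold, and let $\tau$ be sufficiently small. Let $\varphi_d\in L^2(\ito)$ and $d_d\in L^\infty(\ito)$. Suppose that $\ovl\in U$ and $\gamma>0$ satisfy $j(l)\ge j(\ovl)+\gamma\|l-\ovl\|_{\ito}^2$ for all $l\in U$. Then every global minimizer $\ls$ of $(P_\sigma)$ satisfies
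\[
\|\ls-\ovl\|_{\ito}\le C(\tau^{1/2}+h),
\]
where $C$ also depends on $\gamma$ and on the desired states.
\end{proposition}
\begin{proof}
Let $\|\hat l\|_U\le C$ and $\|l-\hat l\|_{\ito}\le C\tau$. Then the tracking terms at $S_{\tau h}(l)$ and at $S(\hat l)$ differ by at most $C(\tau+h^2)$. This follows from Lemma~\ref{lem:time}, Proposition~\ref{prop:upper} and
\[
\big|\|\dth-d_d\|_{\ito}^2-\|d_\tau-d_d\|_{\ito}^2\big|\le2\|d_\tau-d_d\|_{L^\infty}\|\dth-d_\tau\|_{L^1}+\|\dth-d_\tau\|_{\ito}^2.
\]
In the variational case, $\ovl$ is admissible for $(P_\sigma)$. In the fully discrete case we use the control with the values $P_h^V\ovl(t_m)$. It has the same discrete states as $\ovl(\lceil\cdot\rceil)$, and its norm is at most $\|\ovl\|_U$. In both cases we obtain $j_{\tau h}(\ls)\le j(\ovl)+C(\tau+h^2)$.

Let $\hat l=\ls$ in the variational case. Otherwise let $\hat l\in U$ be the piecewise linear interpolant of $\ls$ at the nodes $t_m$. Then $\|\hat l\|_U=\|\ls\|_{L_\sigma}\le C$ and $\|\hat l-\ls\|_{\ito}\le C\tau$. Hence $j(\hat l)\le j(\ovl)+C(\tau+h^2)$, and the growth condition gives the claim.
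\end{proof}

\section{Examples}

\subsection{Arbitrary sequences of spaces}

The set $Y_h(c_*)$ varies with the space $X_h$. A single problem nevertheless suffices for a whole sequence of discretizations.

\begin{corollary}\label{cor:sequence}
Let a sequence of pairs of spaces satisfy Assumption~\ref{ass:A} with a common $\Lambda$ and with $h_n\to0$. Let the time steps satisfy $\tau^{(n)}/h_n\to0$. Then there is a set of positive measure of positions $y\in Y$ for which the lower bounds of Theorems~\ref{thm:state} and~\ref{thm:control} hold for infinitely many $n$.
\end{corollary}
\begin{proof}
Take $c_*$ from Lemma~\ref{lem:average}. For large $n$ the sets $Y_{h_n}(c_*)$ have measure at least $c_*$, and $Y$ has finite measure. Hence the set of points that belong to infinitely many of them has measure at least $c_*$.
\end{proof}

\subsection{Lagrange elements on uniformly refined meshes}

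Consider quasi-uniform simplicial meshes of size $h$ whose faces lie in $\mathcal O(h^{-1})$ hyperplanes with normals from a fixed finite set. The regular (Freudenthal) refinements of a fixed coarse mesh are of this type. Let $X_h$ be the space of continuous piecewise polynomials of degree $n\ge1$, and let $V_h=X_h\cap H_0^1(\Omega)$. We write $\simeq$ for two-sided bounds whose constants may depend on $n$ and on the mesh family.

\begin{corollary}\label{cor:lagrange}
For every degree $n\ge1$, every $y\in Y$, all sufficiently small $h$ and $0\le\tau\le h^2$, the states $(\vth,\dth)=S_{\tau h}(l_y)$ and every global minimizer $\ls$ of $(P_\sigma)$ with the data \eqref{eq:targets} satisfy
\[
\|d_y-\dth\|_{\ito}\simeq h^{3/2},\qquad\|\varphi_y-\vth\|_{\ito}\simeq h^2,\qquad\|l_y-\ls\|_{\ito}\simeq h.
\]
\end{corollary}
\begin{proof}
On quasi-uniform meshes, $P_h$ is bounded in $L^1(\Omega)$ uniformly in $h$ \cite{DDW,DST}. Together with the interpolation estimates of \cite{SZ}, this gives Assumption~\ref{ass:A} and \eqref{eq:B}. The upper bounds thus follow from Lemmas~\ref{lem:time} and~\ref{lem:growth} and Propositions~\ref{prop:upper} and~\ref{prop:controlupper}. For the lower bounds it suffices to find $c_*>0$ such that $Y_h(c_*)=Y$ for small $h$.

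Let $\mu\in(0,1)$. Remove from $\partial B_R(y)$ the points at which the normal line makes an angle less than $\sqrt\mu$ with one of the finitely many mesh normals. They have surface measure at most $C\sqrt\mu$. By the coarea formula, the remaining points within distance $\mu h$ of a given mesh hyperplane have measure at most $C\sqrt\mu\,h$. For a fixed small $\mu$, at least half of the sphere therefore has distance greater than $\mu h$ from all faces. We can choose at least $c(\mu h)^{1-N}$ disjoint balls of radius $\mu h$ centered in this half. Each lies in one element and in $\Sigma_y(h)$.

Rescale such a ball to the unit ball and divide $g^+(\cdot-y)$ by $\mu h$. After a rotation, the result differs from $2Rx_1^+$ by at most $\mu h$. The function $2Rx_1^+$ has positive $L^1$ distance from the polynomials of degree $n$. For small $h$, each ball therefore contributes at least $c(\mu h)^{N+1}$ to $\int_{\Sigma_y(h)}|u_y|\,dx$. The sum is at least $c\mu^2h^2$.
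\end{proof}

Table~\ref{tab:orders} compares the spatial orders for these examples. Except for the $L^2$ error of $d$, the Galerkin solution falls short of what the same spaces can approximate as soon as $n\ge2$. For the control and for the $H^{-1}$ error of $d$, this already happens with linear elements.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Error & Proved in \cite{HR}, $n=1$ & Available by projection & Galerkin, any $n$\\
\hline
$d$ in $L^2$ & $\frac32-\epsilon$ & $\frac32$ & exactly $\frac32$\\
$d$ in $H^{-1}$ & $\frac32-\epsilon$ & $\frac52$ & at most $2$\\
$\varphi$ in $L^2$ & $\frac32-\epsilon$ & $\min\{n+1,\frac72-\epsilon\}$ & exactly $2$\\
control in $L^2$ & $\frac34-\epsilon$ & $n+1$ & exactly $1$\\
\hline
\end{tabular}
\medskip
\caption{Spatial orders in the setting of Corollary~\ref{cor:lagrange}.}
\label{tab:orders}
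\end{table}

The control order near $\frac32$ observed in \cite{HR} is consistent with Theorem~\ref{thm:control}. The adjoint states vanish in those experiments, whereas our $p$ is positive on parts of the biactive set next to the kink. Any estimate of spatial order greater than one needs a hypothesis that excludes our example. Quadratic growth and smoothness of the optimal control and of the adjoint states do not exclude it.

\end{document}
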